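# Coverage, Precision and the Minimax Cost of Auditing Interval Menus

Claude

*Autonomous unpublished manuscript*

**Abstract.** An auditor wants to refute the claim that some union of $K$ score intervals accepts a fraction $\kappa$ of inputs with error rate at most $\alpha$. Cieślak and Czyżewski found the sample size needed at risk gap $\gamma$ up to logarithmic factors. We find it up to constants, simultaneously in $K$, $\kappa$ and $\gamma$. Two effects appear. The cost grows with the *square* of $\log(1/\min\{\kappa,1-\kappa\})$ until it meets the cost of the intersection–union test (IUT). It also fails to scale as $\gamma^{-2}$: at a fixed floor the best audit beats the IUT by a factor $\log K$ when $\gamma$ is polynomially small in $K$, and by only a constant when $\gamma$ is exponentially small. We also find the order of the IUT's own cost, and hence exactly when it is rate-optimal.

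## 1 Introduction

A selective classifier answers only when its score falls in an acceptance set. Suppose its supplier asserts that at least one set in an agreed menu meets a coverage floor $\kappa$ and a risk target $\alpha$. How many labeled examples are needed to expose a false assertion?

Cieślak and Czyżewski (2026, Theorem 1) studied the menu of unions of at most $K$ intervals. Put $\sigma=\min\{\kappa,1-\kappa\}$. For large $K$ and $\gamma\lesssim\sigma/\log K$, they bounded the minimax sample size $N$ and the sample size of the IUT by
$$
\frac{K(1-\kappa)}{\kappa\gamma^2\log K}\;\lesssim\;N\;\le\;N_{\rm IUT}\;\lesssim\;\frac{1+K(1-\kappa)\log(e/(\kappa\gamma))}{\kappa\gamma^2}.
$$
They left the logarithmic gaps open, and with them the question of whether the IUT is optimal.

**The result in one formula.** Define
$$
\ell=\log\frac e\sigma,\qquad \ell'=\log\Big(1+\frac{K}{\log(1/\gamma)}\Big).
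$$
For every $K\ge1$, every floor and every $\gamma\lesssim\sigma$, we prove
$$
N\asymp\frac1{\kappa\gamma^2}\Big\{1+K(1-\kappa)\frac{\ell^2}{\ell+\ell'}\Big\},\qquad
N_{\rm IUT}\asymp\frac{1+K(1-\kappa)\ell}{\kappa\gamma^2}.\tag{1}
$$

**Contributions.** Table 1 lists special cases of (1).

1. *Stronger lower bounds.* One construction produces the factor $\ell^2$. Another turns the coverage floor into a subset-sum constraint, which replaces $\log K$ by $\ell'$.
2. *A matching audit.* It is valid for every law, including laws with atoms, and does not know the score distribution.
3. *The cost of plug-in certificates.* We remove $\log(1/\gamma)$ from the IUT bound and prove a matching lower bound for every plug-in certificate.

*Table 1. Orders of magnitude for large $K$ and $\gamma\lesssim\sigma$.*

| Floor | Gap | Best valid audit | IUT |
|---|---|---|---|
| $\kappa=1/2$ | $\gamma\ge K^{-O(1)}$ | $K/(\gamma^2\log K)$ | $K/\gamma^2$ |
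| $\kappa=1/2$ | $\gamma=e^{-K/m}$, $2\le m\le\sqrt K$ | $K/(\gamma^2\log m)$ | $K/\gamma^2$ |
| $\kappa=1/2$ | $\gamma\le e^{-K}$ | $K/\gamma^2$ | $K/\gamma^2$ |
| $1/K\le\kappa\le1/2$ | $\gamma\ge K^{-O(1)}$ | $K\ell^2/(\kappa\gamma^2\log K)$ | $K\ell/(\kappa\gamma^2)$ |
| $\kappa\le1/K$ | any | $K\ell/(\kappa\gamma^2)$ | $K\ell/(\kappa\gamma^2)$ |

**Positioning.** Logarithmic gains over plug-in methods are familiar for functionals that are sums over known cells. Here the interval endpoints are unknown and the floor couples all of them. At high precision that coupling changes the rate.

## 2 The audit problem

We use the definitions of Cieślak and Czyżewski. The data are i.i.d. pairs $(S,L)\in\mathbb R\times\{0,1\}$. A set $A$ has coverage $c_P(A)=P(S\in A)$ and risk $r_P(A)=P(L=1\mid S\in A)$. Let $\mathcal A_K$ be the unions of at most $K$ intervals. The null and the alternative are
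$$
\mathcal H=\{Q:\ c_Q(A)\ge\kappa\text{ and }r_Q(A)\le\alpha\text{ for some }A\in\mathcal A_K\},
$$
$$
\mathcal P_\gamma=\{P:\ r_P(A)\ge\alpha+\gamma\text{ whenever }A\in\mathcal A_K\text{ and }c_P(A)\ge\kappa-\gamma\}.
$$
$N$ is the least sample size at which some randomized test has level $\delta$ on $\mathcal H$ and power $\beta$ on $\mathcal P_\gamma$.

**The exact IUT.** For each $A$, compute a Clopper–Pearson upper bound on coverage and a lower bound on risk, each at error $\delta/2$. The IUT rejects if the risk bound exceeds $\alpha$ for every $A$ whose coverage bound reaches $\kappa$.

**Plug-in (EFC) certificates.** A test is *empirical-feasibility consistent* (EFC) if it does not reject when the empirical law lies in $\mathcal H$. Let $N_{\rm EFC}$ be the least sample size among such tests. The IUT has level $\delta$ and is EFC (Cieślak and Czyżewski, 2026, Section 2). Hence $N\le N_{\rm EFC}\le N_{\rm IUT}$.

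## 3 The sharp law

**Theorem 1 (Minimax sample size).** *Fix $a\in(0,1/8]$ and $0<\delta<\beta<1$. There is $c'>0$ such that, for all $K\ge1$, $\kappa\in(0,1)$, $\alpha\in[2a,1-2a]$ and $0<\gamma\le c'\sigma$,*
$$
N\asymp\frac1{\kappa\gamma^2}\Big\{1+K(1-\kappa)\frac{\ell^2}{\ell+\ell'}\Big\}.
$$
*All constants depend only on $(a,\delta,\beta)$. If $\gamma\le c'\sigma/\log(eK)$, the lower bound also holds for an auditor who is told the score distribution.*

*Proof idea.* For the lower bound we hide about $K$ useful cells among $K/\sigma$ others. When $\gamma$ is tiny, the low-order digits of the cell masses can also encode a random hash. The vendor can then use the hidden cells only if their counts in different groups hash to a prescribed value (Appendix C).

For the upper bound we first replace the constraints by penalties. After a random perturbation, the expected empirical optimum is an analytic function of the inverse sample size. We extrapolate it to a sample about $\ell'/\ell$ times larger than the one available (Appendix D). Ordinary Lagrange multipliers then recover the constraints at coarse accuracy. At finer accuracy we build a short list of position-dependent penalties that suffices (Appendix E).

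**Interpreting the law.** One factor $\ell$ is the entropy of placing an interval. The other arises because extrapolation errors accumulate over the whole line, while the signal occupies mass $\sigma$. The quantity $K/\log(1/\gamma)$ is the number of intervals per digit of the coverage constraint.

## 4 When is the IUT optimal?

**Theorem 2 (Plug-in certificates).** *Under the assumptions of Theorem 1,*
$$
N_{\rm EFC}\asymp N_{\rm IUT}\asymp\frac{1+K(1-\kappa)\ell}{\kappa\gamma^2}.
$$

*Mechanism.* Cut the ordered sample into about $K/\sigma$ runs. Even at constant risk, the most favorable $K$ runs deviate by about $\sqrt\ell$ standard deviations. Below the stated sample size they make some rule look feasible (Appendix B).

**Corollary 1.** *In the same range, $N_{\rm IUT}/N\asymp1+\ell'/\ell$.*

*Proof.* If $\ell'\le4\ell$, the two rates agree. Otherwise $K\sigma\ge\sigma(e^{\ell'}-1)\ge\ell'$, so the constant terms in (1) can be dropped. ∎

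## 5 Related work and limitations

The closest work is Cieślak and Czyżewski (2026), to whom the problem and the EFC notion are due. They suggested, without proof, that localized VC bounds give the factor $\ell$ for the IUT. Appendix B confirms this along the lines of their argument. Blais, Ferreira Pinto and Harms (2021) prove an $\Omega(K/\log K)$ bound for distribution-free testing of unions of intervals. Chen et al. (2026) show that testing halfspaces saves no logarithm over learning them. Shi, Wang and Ma (2026) test trade-off curves over VC classes by uniform convergence.

Logarithmic gains for nonsmooth additive functionals appear in Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011), Valiant and Valiant (2011), and Jiao, Han and Weissman (2018). Collier, Comminges and Tsybakov (2020) treat sparse vectors.

Several of our tools adapt earlier ideas:

- Lemma 1 combines duality with the three-lines theorem, as in Polyanskiy and Wu (2019).
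- Subset sums are used as hash functions by Impagliazzo and Naor (1996).
- Extrapolation in the sample size or noise level goes back to Good and Toulmin (1956) and Cook and Stefanski (1994). Our exponential reweighting is the transition law of Feller's branching diffusion, and its generator is a Yosida approximation.
- Step 3 of Lemma 4 adapts the shattering potential of Alon, Hanneke, Holzman and Moran (2021). Hanneke et al. (2026) use a list version of it.

**Limitations.** The optimal audit is an existence result. Its constants are very large and we give no efficient implementation, so the IUT remains the practical choice. We do not treat gaps larger than $c'\sigma$ or risk targets near 0 or 1.

## Appendix A. Roadmap and notation

Appendix B proves Theorem 2. Appendix C proves the lower bound of Theorem 1, and Appendices D and E prove its upper bound.

**Conventions.** Constants $c,C$ depend only on $(a,\delta,\beta)$, and $c'$ is chosen last. Auxiliary symbols and numbered constants are local to each proof. "With high probability" means with a probability that the choice of constants brings as close to one as needed.

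For a set $E$ of scores, put $P(E)=P(S\in E)$ and
$$
P[E]=\big(P(S\in E,L=0),\,P(S\in E,L=1)\big)\in\mathbb R^2.
$$
The norm $|\cdot|$ is Euclidean and $\hat P$ denotes an empirical law. Note that $(1-\kappa)/\kappa\asymp\sigma/\kappa^2$.

**Standard results used.**

- **(T1)** If a class of events has VC dimension at most $d$, its members have probability at most $v\le1$, and $nv\ge Cd\log(e/v)$, then $\mathbb E\sup|\hat P-P|\le C\sqrt{vd\log(e/v)/n}$ (Boucheron et al., 2013, Theorem 13.7). The class $\mathcal A_k$ has VC dimension $2k$.
- **(T2)** With probability at least $1-1/n$, every interval $I$ satisfies $|\hat P(I)-P(I)|\le P(I)/2+C(\log n)/n$ (Boucheron et al., 2005, Theorem 5.1).
- **(T3)** For $p\in[a,1-a]$ and $0\le\epsilon\le a/2$, each event $\pm(\mathrm{Bin}(x,p)-xp)\ge x\epsilon$ has probability at least $ce^{-Cx\epsilon^2}$. This follows from Stirling's formula.
- **(T4)** There is $\omega\in(0,1)$ with the following property. If $f$ is analytic and bounded by $M\ge1$ on $|z|\le2$, and bounded by $m\le1$ on $[-1,0]$, then $|f(1)|\le m^\omega M$ (two-constants theorem; Ransford, 1995).
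- **(T5)** If $b$ is uniform on $X\subset\mathbb F_p^G$ and $x$ is independently uniform on $\mathbb F_p^G$, then $(x,\langle x,b\rangle)$ is within total variation $\sqrt{p/|X|}$ of uniform (leftover hash lemma; Impagliazzo et al., 1989).
- **(T6)** A law $\mu$ and a product law $\pi$ on $k$ coordinates have a coupling with mean Hamming distance at most $\sqrt{k\,\mathrm{KL}(\mu\Vert\pi)/2}$ (Marton, 1986).
- **(T7)** A point of $\mathrm{conv}(\sum_iX_i)\subset\mathbb R^3$ is a sum of points $x_i\in\mathrm{conv}X_i$, all but three of which lie in $X_i$ (Shapley–Folkman lemma; Starr, 1969).

## Appendix B. Proof of Theorem 2

**A bound for every $K$.** Let scores be uniform and let the risk be constant at $p=\alpha+\gamma$. This law lies in $\mathcal P_\gamma$. Choose one of $m=\lfloor1/\kappa\rfloor$ disjoint intervals of mass $\kappa$ at random and lower its risk to $\alpha$. The resulting null mixture has $\chi^2$ divergence
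$$
m^{-1}\Big\{\Big(1+\frac{\kappa\gamma^2}{p(1-p)}\Big)^n-1\Big\}
$$
from the alternative. A successful test needs this to be at least $4(\beta-\delta)^2$. Hence
$$
N\ge c\log(e/\kappa)/(\kappa\gamma^2).\tag{2}
$$
Since $(1-\kappa)\ell\le C\log(e/\kappa)$, this proves the lower bounds of both theorems for bounded $K$. In the remaining lower bounds we assume that $K$ is large and that $n$ satisfies (2).

**Lower bound for EFC tests.** Use the same alternative, and suppose $n\le c_1\sigma K\ell/(\kappa\gamma)^2$. The losses, ordered by score, are i.i.d. Cut the first half of the sample into runs of length $x=\lceil\sigma n/K\rceil$, and put $\epsilon=C_1\kappa\gamma/\sigma$. Call a run *good* if its error rate is at most $p-\epsilon$ when $\kappa\le1/2$, or at least $p+\epsilon$ when $\kappa>1/2$.

Take $c_1$ and $c'$ small in terms of $C_1$. By (T3), a run is good with probability at least $c_2\sigma$, where $c_2\le1$ does not depend on $C_1$. Both $K$ and $\sigma n$ are large. So with high probability there are $k=\lfloor c_2\sigma n/(8x)\rfloor\le K/8$ good runs, and $kx\ge c_2\sigma n/16$.

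If $\kappa\le1/2$, accept these runs and a fixed run of length $\lceil\kappa n\rceil-kx$ in the second half. If $\kappa>1/2$, accept everything except these runs. The rule lies in $\mathcal A_K$ and accepts $T\in[\kappa n,2\kappa n]$ observations. With high probability its error count exceeds $\alpha T$ by at most
$$
\gamma T+C\sqrt{\kappa n}-\epsilon kx\le(C-C_1c_2/16)\kappa\gamma n,
$$
where we used (2). For large $C_1$ this is negative, so no EFC test rejects.

**Upper bound for the IUT.** Let $n\ge C(\kappa+\sigma K\ell)/(\kappa\gamma)^2$. Apply (T1) and Markov's inequality to the sets of mass at most $2^i\sigma$, for $i\ge0$, with thresholds proportional to $2^i$. The failure probabilities decay like $2^{-i/2}$. Thus, for any prescribed small $c$, with high probability
$$
|\hat P[E]-P[E]|\le c\kappa\gamma\{1+P(E)/\sigma\}\qquad\text{for all }E\in\mathcal A_{K+1}.\tag{3}
$$
If $\kappa>1/2$, we may also assume $|\hat P[\mathbb R]-P[\mathbb R]|\le c\gamma$.

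Suppose $A$ passes the coverage screen. Hoeffding's inequality gives $\hat P(A)\ge\kappa-\gamma/4$. If $\kappa\le1/2$, apply (3) to $A$. Otherwise apply it to $A^c$, which first gives $P(A^c)\le2\sigma$. In both cases $P(A)\ge\kappa-\gamma$ and $|\hat P[A]-P[A]|\le\gamma P(A)/10$.

Under $P\in\mathcal P_\gamma$, the empirical risk of $A$ is therefore at least $\alpha+\gamma/2$, on at least $\kappa n/2$ observations. Its risk bound is at least $\alpha+\gamma/2-\sqrt{\log(2/\delta)/(\kappa n)}>\alpha$, so the IUT rejects. ∎

## Appendix C. Proof of Theorem 1: lower bound

### C.1 Hiding a rare parameter value

Write $[z]$ for the point mass at $z$.

**Lemma 1.** *For each $\varepsilon_0\in(0,1)$ there is $s_0\in(0,1/10)$ such that the following holds for $s\le s_0$ and $H\ge\log(1/s)$. Let $F$ be an entire function with values in the summable sequences. Suppose $F(z)$ is a probability vector for real $z$, and*
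$$
\|F(z)\|_1\le e^H\quad\text{for }|\Im z|\le h:=\frac{8H}{\omega\log(1/s)}.
$$
*Then there are laws $\nu_\pi=\pi[1]+\nu'_\pi$ on $\mathbb R$, for $0\le\pi\le s$, with $\nu_\pi'\ge0$ and*
$$
\int_{z\notin[-1,0]}(1+z^2)\,d\nu_\pi'\le2\varepsilon_0s,\qquad \mathrm{TV}\Big(\int F\,d\nu_\pi,\int F\,d\nu_0\Big)\le e^{-H}.
$$

*Proof.* Let $\mathcal K$ be the real absolutely convex hull of the ball of radius $e^{-H}$, the vectors $F(z)/(10s)$ for $z\in[-1,0]$, and the vectors $\varepsilon_0F(z)/(1+z^2)$ for real $z$. We claim that $F(1)\in\mathcal K$.

Otherwise Hahn–Banach gives a functional $\psi$ with $|\psi|\le1$ on $\mathcal K$ and $\psi(F(1))\ge1$. The entire function $f=\psi\circ F$ is bounded by $10s$ on $[-1,0]$, by $(1+z^2)/\varepsilon_0$ on $\mathbb R$, and by $e^{2H}$ on the strip. Apply the three-lines theorem to $f(z)/(z\pm i)^2$ on the two half-strips. This gives $|f|\le9\varepsilon_0^{-1}s^{-\omega/2}$ on $|z|\le2$. By (T4), $|f(1)|<1$ for small $s_0$, a contradiction.

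So $F(1)$ is within $e^{-H}$ of $\int F\,d\xi$ for a finitely supported signed measure $\xi$. This measure is the sum of a part on $[-1,0]$ of norm at most $1/(10s)$ and a part whose variation integrates $1+z^2$ to at most $\varepsilon_0$. Adding a multiple of $[0]$ makes $\xi(\mathbb R)=1$ and leaves an error of at most $2e^{-H}$. Take $\nu_0=s|\xi|+(1-s\|\xi\|)[0]$ and $\nu'_\pi=\nu_0-\pi\xi$. ∎

### C.2 Cells

Choose $s\in[s_0\sigma/2,s_0\sigma]$ with $1/(2s)$ an integer, and put $w=s/(100K)$. Fix a base risk $\eta=\alpha+\tau$ with $0<\tau\le a$. The *surplus* of a set is $\psi(A)=\mathbb E[(\eta-L)\mathbf 1\{S\in A\}]$.

Call the floor *low* if $\kappa\le3/4$, and then put $\iota=1$ and $E=A$. At a *high* floor put $\iota=-1$ and $E=A^c$.

A *cell* with parameter $z$ is an atom. Its masses of errors and of correct outcomes take one of two forms:

- *Fixed mass:* $\big(w\eta-\iota m(z),\ w(1-\eta)+\iota m(z)\big)$, where $m(z)=\frac{aw}2\sin(\epsilon(z-\frac12))$.
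- *Free mass:* $\big(w\eta y^2,\ w(1-\eta)\big)$, where $y=1-\iota\epsilon(z-\frac12)$. Here we put $m(z)=\iota w\eta(1-\eta)(1-y^2)$.

In both forms the surplus is $\iota m(z)$. Choose $\epsilon\asymp\kappa\gamma/\sigma$ so that $\mu:=m(1)=C_1\kappa\gamma/K$. Since $\epsilon$ is small,
$$
m(z)\le-\mu/2\ \text{ on }[-1,0],\qquad |m(z)|\le5\mu(1+z^2)\ \text{ on }\mathbb R.
$$

At a high floor each cell also has a *shadow* of opposite surplus. The shadow is obtained by reversing the sign of $m$ in the first form, and by moving $y^2$ to the second coordinate in the second. All shadows are merged into one large atom, the *anchor*, which every set of coverage at least $\kappa-\gamma$ will contain. For such sets, at either kind of floor, cells and shadows contribute $m(E):=\sum_{\text{cells in }E}m(z)$ to $\psi(A)$.

**Poissonization.** Let the auditor observe a Poisson process whose intensity is $2n$ times the masses, and reveal the counts of each shadow separately. The total mass will be at least $0.9$ with high probability, so at least $n$ points appear with high probability.

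Let $F(z)$ be the law of the counts of one cell and its shadow. The Poisson weights with complex mean $x$ have norm $e^{|x|-\Re x}$. Hence $\log\|F(z)\|_1\le Cnw\epsilon^2(\Im z)^2$. This holds everywhere for free mass, and for $\epsilon|\Im z|\le1$ for fixed mass. Lemma 1 therefore applies when
$$
n\le\frac{c\,\sigma K\ell^2}{(\kappa\gamma)^2H},\tag{4}
$$
provided, for fixed mass, that $\gamma H\le c\sigma\ell$.

A cell drawn from the component $\pi[1]$ is *planted*. Any other cell with $z\notin[-1,0]$ is *stray*.

### C.3 A construction with $H\asymp\ell+\log K$

Take $\tau=2\gamma$, $C_1=12$ and $H=2\log(K/s)$. Use $K/(2s)$ independent cells, drawn from $\nu_s$ under the null and from $\nu_0$ under the alternative. Use fixed mass if $\gamma\le c'\sigma/\log(eK)$, and free mass otherwise.

Add a background of risk $\eta$, whose mass would bring the total to one if each cell and shadow weighed $w$. This mass is at least $0.99$. At a low floor the background is uniform on a separate interval. At a high floor it sits in the anchor. Under (4), the two Poisson mixtures are within total variation $1/K$.

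With high probability $\sum_{\rm stray}(1+z^2)\le\sqrt{\varepsilon_0}K$. The total mass $Z$ then lies in $[0.9,1.1]$, and dividing by $Z$ gives a probability law. For fixed mass, $Z=1$ and the score distribution is deterministic.

*Null.* With high probability the number of planted cells lies in $[K/4,K-1]$. Their mass is at most $\sigma/50$. At a low floor, accept them together with a background interval that brings the coverage to $\kappa$. At a high floor, accept their complement. In either case $\psi(A)\ge3\kappa\gamma$, which is at least $\tau$ times the mass of $A$. So the risk is at most $\alpha$.

*Alternative.* A set of coverage at least $\kappa-\gamma$ has mass at least $\kappa/2$. Its surplus is at most $5\mu\sqrt{\varepsilon_0}K\le\kappa\gamma/2$ for small $\varepsilon_0$. So its risk is at least $\alpha+\gamma$.

No test therefore succeeds under (4). This proves the lower bound unless $\log(1/\gamma)\ge K^{3/4}$ and $\ell\le\log K$, which we now assume.

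### C.4 A construction with $H\asymp\ell+\ell'$

**Step 1: the priors.** For a large constant $k_0$ put
$$
k=\big\lceil k_0+(K/\log(1/\gamma))^2\big\rceil,\qquad G=\lfloor K/(4k)\rfloor,\qquad H=\log(k^3/s).
$$
Then $G$ is large, $Gk\ge K/8$ and $H\asymp\ell+\ell'$. Take $\tau=a\kappa$, $\varepsilon_1=1/2000$, $C_1=8/\varepsilon_1$ and cells of fixed mass. Let $p$ be a prime between $\frac12(k/e^2)^G$ and $(k/e^2)^G$. Both $\log p$ and $\log(1/w)$ are at most $\frac14\log(1/\gamma)$, so
$$
w/p\ge\sqrt\gamma.\tag{5}
$$

Draw $b_1,\dots,b_G$ uniformly from $\{1,\dots,k\}$, and $x_1,\dots,x_G$ uniformly from $\{0,\dots,p-1\}$. Under the null let $u=\sum_jb_jx_j\bmod p$. Under the alternative let $u$ be an independent uniform residue. The priors differ in nothing else.

Group $j$ has $k/s$ cells drawn from $\nu_{sb_j/k}$ and $k$ spare cells with $z=0$. Each of its cells receives extra mass $wx_j/p$ of risk $\eta$. Add a row of $K$ slack atoms of mass $w$ and risk $\eta$. Cells and slack atoms together weigh at most $1/50$.

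The remaining mass forms two atoms: the anchor and a *sink* of risk one. Call $A$ *regular* if it contains the anchor but not the sink. Split the mass so that a regular set has coverage $\kappa$ exactly when the cells and slack atoms in $E$ weigh $w(K+u/p)$. The sink then weighs at least $\sigma/5$, and the anchor without its shadows weighs at least $\kappa/2$. Give this part of the anchor surplus $\tau\kappa-t$, where
$$
t=\mu(\bar b-\varepsilon_1Gk),\qquad\bar b=G(k+1)/2.
$$
For regular sets,
$$
\psi(A)-\tau c(A)=m(E)-t-\tau\{c(A)-\kappa\}.\tag{6}
$$

Let $N_j$ count the planted cells of group $j$. The quantities $|\sum_jb_j-\bar b|$, $\sum_j|N_j-b_j|$ and $\sum_{\rm stray}(1+z^2)$ have means at most $k\sqrt G$, $G\sqrt k$ and $2\varepsilon_0Gk$. So with high probability all three are at most $\varepsilon_1Gk/20$. Assume this in Steps 2 and 3.

**Step 2: the null is feasible.** Put $b_j$ cells of group $j$ into $E$, using planted cells first and then spare ones. This gives $m(E)\ge t$. These cells weigh $w(i+u/p)$ for an integer $i\le K/2$. Add $K-i$ consecutive slack atoms. The corresponding regular set lies in $\mathcal A_K$ and has coverage $\kappa$. By (6), its risk is at most $\alpha$.

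**Step 3: the alternative is robustly infeasible.** We need $\psi(A)\le(\tau-\gamma)c(A)$ whenever $c(A)\ge\kappa-\gamma$. Every set has $m(E)\le C\kappa\gamma$.

Including the sink lowers the right side of (6) by at least $a\sigma/5$. Omitting the anchor is possible only at a low floor, and lowers it by at least $a\kappa^2/2$. This settles irregular sets.

For a regular set, $c(A)-\kappa$ is a multiple of $w/p$. By (5) and (6), a violation requires $c(A)=\kappa$ and $m(E)>t-\kappa\gamma$. Let $b'_j$ count the cells of group $j$ in $E$. The first requirement gives $\sum_jb'_jx_j\equiv u\pmod p$.

For the second, note that $\kappa\gamma\le\varepsilon_1Gk\mu$. Each omitted planted cell costs $\mu$, and each included cell with $z\in[-1,0]$ costs at least $\mu/2$. Hence $\|b'-b\|_1\le5\varepsilon_1Gk$. The number of such integer vectors is at most $\{2e(1+5\varepsilon_1k)\}^G\le2^{-G}p$. As $u$ is independent and uniform, a violation has probability at most $2^{-G}$.

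**Step 4: indistinguishability.** Reveal $x$ and $u$, which determine the score distribution. Also reveal which observations come from the extra masses. Only the counts of the original cells and shadows then carry further information.

Under (4), for each value of $b_j$, the law of the counts in group $j$ is within total variation $k^{-2}$ of a fixed law. The $k$ possible laws thus share a component of mass $1-1/k$. So the counts can be simulated from an experiment that reveals each $b_j$ independently with probability $1/k$.

With probability at least $1-(\log k)/k$, at most $G/\log k$ values are revealed. The vector $b$ is then uniform on at least $(k/e)^G$ points, which are distinct modulo $p$. By (T5), the two mixtures are within total variation $(\log k)/k+e^{-G/2}$. No test succeeds under (4). ∎

## Appendix D. Comparing penalized optima

### D.1 Parameters and statement

Let $c_1$ be small and $C_1$ large. Choose $\Gamma\in[c_1\kappa\gamma/2,c_1\kappa\gamma]$ so that $\lambda:=\Gamma/K=2^{-J}$ for an integer $J$. Put
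$$
\epsilon=\frac\Gamma\sigma,\quad t_0=\frac{\epsilon\lambda}{8\ell},\quad r=\log\frac K\Gamma,\quad W=\Big(\frac Kr\Big)^{1/500},\quad N_0=\Big\lfloor\frac{\log W}5\Big\rfloor,\quad\Lambda=\frac{N_0}{C_1\ell}.
$$
Since $r\le C\log(K/\gamma)$, we have $\ell'\le C\max\{1,\log W\}$. If $\Lambda$ is below a constant, then $\ell'\le C\ell$ and the IUT attains Theorem 1.

So assume that $\Lambda$ is large, and set $n=\lceil2/(\Lambda t_0)\rceil$. Then
$$
W\ge\frac\Lambda\sigma,\qquad\frac K{W\Gamma^2}\le n\le\frac K{\Gamma^2},\qquad n\le\frac{C\sigma K\ell^2}{\Gamma^2(\ell+\ell')}.\tag{7}
$$
It suffices to construct an audit with $3n$ observations.

**Switching problems.** A *switching problem* consists of a finite union of intervals $U$, a vector $g=(g_0,g_1)$ with $|g|\le1$, and a penalty $f$. Read a set $E\subset U$ from left to right as a path of states in $\{0,1\}$ that starts and ends in state 0. Let $\mathrm{sw}(E)$ count its switches. There are two kinds of problem.

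- *Fixed gates.* $U$ is cut into intervals called cells, and the candidates $E$ are the unions of cells. Gates lie before, between and after the cells. Each gate has its own arbitrary table $\{0,1\}^2\to\mathbb R$, and $f(E)$ sums the entries selected by the path.
- *Free switching.* The candidates are all finite unions of intervals in $U$, and $f(E)=-d\,\mathrm{sw}(E)$ for some $d\ge0$.

The objective is $\Phi_P(E)=\langle g,P[E]\rangle+f(E)$. For fixed gates, call a law *spaced* if any ten consecutive cells have total mass at least $\lambda$. For free switching, every law is spaced.

**Proposition 1.** *For each switching problem there are statistics $\hat h_1,\dots,\hat h_{N_0}$ of a sample of size $\mathrm{Poi}(n)$, with means $h_i(P)$, such that*
$$
P\{|\hat h_i-h_i(P)|>x\}\le Ce^{-cnx^2}\qquad(0<x\le1).
$$
*Moreover, for all spaced $P,Q$ and every candidate $E$,*
$$
\Phi_Q(E)-\sup\Phi_P\le C\Big\{\Gamma(P+Q)(U)+\epsilon Q(E)+\lambda\,\mathrm{sw}(E)+\lambda K^{1/4}+W\max_i|h_i(P)-h_i(Q)|\Big\}.
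$$
*The constants are absolute. In particular they do not depend on the tables.*

### D.2 A perturbed optimization problem

Break ties with independent uniform variables. The quantile transform then identifies $U$ with a time interval $[0,\mathfrak m]$, where $\mathfrak m=P(U)$. Label $y$ has probability $\eta_y(s)$ at time $s$.

Put $\tilde g_y=g_y-\epsilon$. Let $\tilde f$ be $f$ with an extra charge of $C_2\lambda$ per switch. Define
$$
\lambda_j=\lambda(K2^{-j})^{1/4}\quad(0\le j\le J),\qquad j_0=\lfloor\log_2K\rfloor.
$$
Then $\lambda_J\le\lambda$ and $\sum_j2^j\lambda_j\le C$.

The perturbation $\xi=(\xi_0,\dots,\xi_J)$ starts with independent $N(0,\lambda_j^2)$ coordinates. For $t>0$, run the following independent Poisson events.

- *Data events* have rate $1/t$. An event with label $y$ carries reward $t\tilde g_y$ times a standard exponential variable.
- *Refreshes* of level $j$ have rate $2^j/(1+pt)$. They redraw $\xi_j,\dots,\xi_J$. Each drawn value is called a *copy*.
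- For free switching, *gates* have rate $2^J/(1+pt)$. There is also a fixed gate at each end.

Here $p\le3/\lambda$ is the sum of the numerators of the refresh and gate rates. At $t=0$, replace the data events by continuous reward at rate $\sum_y\eta_y\tilde g_y$.

A path may switch only at gates, and it collects rewards while in state 1. Passing a gate from state $\theta$ to state $\theta'$ earns
$$
\tilde f(\theta,\theta')+(\theta'-\theta)x,\qquad x=\xi_0+\dots+\xi_J+\zeta,
$$
where $\zeta\sim N(0,\lambda_J^2)$ is fresh at each gate. Let $V$ be the best total, and put $h_P(t)=\mathbb EV$.

Let $V_\theta(s)$ be the best total up to time $s$ that ends in state $\theta$, and let $D_s=V_1(s)-V_0(s)$. A gate acts by
$$
D\mapsto x+\varphi(D-x),\qquad\varphi(z)=\max\{\tilde f_{01},z+\tilde f_{11}\}-\max\{\tilde f_{00},z+\tilde f_{10}\}.\tag{8}
$$
The function $\varphi$ has slope $1$ or $-1$ on one bounded interval and is constant on either side of it. The first gate sets $D$ to $x$ plus a constant.

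We use two observations.

**(O1)** Adding $\Delta$ to $x$ at a run of consecutive gates changes the total of any path by at most $|\Delta|$, because $\theta'-\theta$ telescopes. So an extra refresh of level $j$ changes $V$ by at most $C\lambda_j$ in mean.

**(O2)** For free switching, a gate clips $D$ to $[x-\tilde d,x+\tilde d]$, where $\tilde d=d+C_2\lambda$. An extra gate changes $V$ by at most the distance it moves $D$. That distance is at most the absolute rewards since the previous gate plus the change of $x$ since then. Comparing event rates bounds its mean by
$$
C\lambda(1+pt)+C\sum_j2^{j-J}\lambda_j\le C\lambda(1+pt).
$$

**The statistics.** For $t\ge2/n$, mark each observation in $U$ independently as an event of a given kind, with probability equal to that kind's rate divided by $n$. These probabilities sum to at most one. The value $V$ depends only on the order of events and fixed gates, so the auditor can simulate it.

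Let $\hat h_i$ be its conditional mean given the ordered sample, at $t_i=\Lambda t_0(1+i/N_0)$. Then $h_i(P)=h_P(t_i)$. The marks are i.i.d., so (O1) and (O2) also hold given the sample. Adding one observation therefore changes $\hat h_i$ by at most $C/n$. McDiarmid's inequality given the sample size, together with a Poisson tail bound, gives the concentration claim.

### D.3 The bias at $t_0$

**Lemma 2.** *For spaced $P,Q$ and every candidate $E$,*
$$
h_Q(t_0)\ge\Phi_Q(E)-\epsilon Q(E)-C\lambda\,\mathrm{sw}(E),\qquad h_P(t_0)\le\sup\Phi_P+C\{\Gamma P(U)+\lambda K^{1/4}\}.
$$

*Proof.* For the first bound, follow the path of $E$. The perturbation has mean zero along it. For free switching, delay each switch to the next gate. The mean delay is at most $\lambda(1+pt_0)\le2\lambda$.

For the second bound, split the total of a path into its noiseless objective, its sampling error and its perturbation. The noiseless objective is at most $\sup\Phi_P$. Indeed, the reward rate is constant within an atom, so switching inside an atom never helps.

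*Sampling error.* Let $Y_s$ be the cumulative reward minus $\int_0^s\sum_y\eta_yg_y$. It has independent increments and drift $-\epsilon$. For $\vartheta=\epsilon/(8t_0)$, its log moment generating function per unit time is at most $-\vartheta\epsilon+8\vartheta^2t_0=0$. Also $\vartheta\lambda=\ell$.

Reflect $Y$ in $[-\lambda,0]$. That is, write $X=-\lambda+Y-R^++R^-$, where $R^+$ increases only when $X=0$ and $R^-$ only when $X=-\lambda$. The increment of $Y$ over an interval is at most $\lambda$ plus the increment of $R^+$. So a path's sampling error is at most $\lambda\,\mathrm{sw}+R^+_{\mathfrak m}$.

The process $e^{\vartheta X}$ starts at its minimum and has nonpositive drift apart from the reflections. By convexity,
$$
0\le-\vartheta\,\mathbb ER^+_{\mathfrak m}+\vartheta e^{-\ell}\,\mathbb ER^-_{\mathfrak m}.
$$
Since $\mathbb ER^-_{\mathfrak m}\le\mathbb ER^+_{\mathfrak m}+\lambda+\epsilon\mathfrak m$, we get $\mathbb ER^+_{\mathfrak m}\le\lambda+\Gamma\mathfrak m$.

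*Perturbation.* Treat the variables $\zeta$ as a second family of copies of level $J$. Level $j$ has at most $C(1+2^j\mathfrak m)$ copies in mean. A copy contributes at most its absolute value, and only if the path switches while it is in force.

Put $\tau_j=0$ for $j\le j_0$, and $\tau_j=\lambda(K2^{-j})^{1/8}$ otherwise. The total contribution is at most
$$
2\,\mathrm{sw}\sum_j\tau_j+\sum_{\rm copies}(|\xi_j|-\tau_j)_+.
$$
The first term is at most $(C_2-1)\lambda\,\mathrm{sw}$ for large $C_2$. Since $\mathbb E(|\xi_j|-\tau_j)_+\le\lambda_je^{-\tau_j^2/(2\lambda_j^2)}$, the second has mean at most $C(\lambda K^{1/4}+\Gamma\mathfrak m)$. The extra charge per switch cancels both terms proportional to $\mathrm{sw}$. ∎

### D.4 Analyticity

**Lemma 3.** *For spaced $P$, the function $h_P$ extends analytically to $\Re t>0$. For some real number $h'$,*
$$
|h_P(t)-h_P(0)-h't|\le C|t/t_0|^6\,\Gamma\mathfrak m/\sigma^2\qquad(\Re t\ge t_0/2).
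$$

*Proof.* Work in the complex space $L^2$ of functions of $(z,\xi)$, with Lebesgue measure in $z$ and the Gaussian law in $\xi$. Write $\partial=\partial_z$. Let $\Pi_j$ be conditional expectation given $\xi_0,\dots,\xi_j$, and let $\Pi_{-1}$ integrate out all of $\xi$. Put
$$
u^t_s(z,\xi)=\Pr\nolimits_t(D_s>z\mid\xi(s)=\xi),\qquad\psi_s=-\partial u^0_s.
$$

**Step 1: smoothness at $t=0$.** We claim that
$$
\|\Pi_j\psi_s\|^2\le C\lambda_j^{-1},\qquad\|\partial\Pi_j\psi_s\|^2\le C\lambda_j^{-3}\qquad(0\le j\le J).\tag{9}
$$
Condition on the event times. Let $s_l$ be the last time up to $s$ at which $\xi_l$ was drawn, and put $s_{-1}=0$. For each $l\le j$, select the copies of $\xi_l$ in force during $[s_{l-1},s_l)$. During $[s_j,s]$, select the copies of $\xi_{j+1}$, or the variables $\zeta$ if $j=J$.

Every gate up to time $s$ involves exactly one selected variable. The current values of $\xi_0,\dots,\xi_j$ are not selected. By (8), adding a common number to the selected variables adds that number to $D_s$.

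Let $G\sim N(0,v)$ be the precision-weighted mean of the selected variables. The preceding paragraph shows that $G$ is independent of $(D_s-G,\xi_0(s),\dots,\xi_j(s))$. The number selected at each level has bounded second moment, by comparison of rates and by spacing. So $\mathbb Ev^{-2}\le C\lambda_j^{-4}$. A density convolved with $N(0,v)$ has squared norm at most $v^{-1/2}$, and its derivative has squared norm at most $v^{-3/2}$. Averaging over the event times proves (9).

**Step 2: the forward equation.** A data event with label $y$ maps $u$ to $(1+t\tilde g_y\partial)^{-1}u$. Its generator is therefore
$$
A_y=-\tilde g_y\partial(1+t\tilde g_y\partial)^{-1}.
$$
The other events have generator $\mathcal C/(1+pt)$, where
$$
\mathcal Cu=\sum_j2^j(\Pi_{j-1}u-u)+2^J(Tu-u).
$$
Here $T$ is the action of a random gate, and its term is absent for fixed gates. The linear part of the affine map $\mathcal C$ is $-\mathsf B$, where
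$$
\mathsf B=\sum_j2^j(1-\Pi_{j-1})+2^J\chi\ \ge0,\qquad\chi(z,\xi)=\Pr\nolimits_\zeta(|z-x|>\tilde d).
$$
Thus $v=u^t-u^0$ starts at zero. Between fixed gates it solves
$$
\frac{dv}{ds}=\Big(\sum_y\eta_yA_y-\frac{\mathsf B}{1+pt}\Big)v+b,\qquad b=t\sum_y\eta_y\tilde g_yA_y\psi-\frac{pt}{1+pt}\mathcal Cu^0.\tag{10}
$$
At a fixed gate, given $(\xi,\zeta)$, the map (8) restricts $v$ to an interval and then translates or reflects it, up to sign. So fixed gates act on $v$ as contractions that do not depend on $t$.

For $\Re t>0$, the operator $A_y$ is a bounded Fourier multiplier, analytic in $t$. Hence (10) defines an analytic extension of $v$. The reciprocal of the multiplier is $-t$ plus an imaginary number. It follows that
$$
\Re\langle A_yv,v\rangle=-\Re t\,\|A_yv\|^2,\qquad\|(1\pm t\tilde g_y\partial)^{-1}\|\le|t|/\Re t.
$$
Consequently $\frac12\frac d{ds}\|v\|^2=-\mathcal E(v)+\Re\langle b,v\rangle$, where
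$$
\mathcal E(v)=\Re t\sum_y\eta_y\|A_yv\|^2+\Re\frac1{1+pt}\,\langle\mathsf Bv,v\rangle.
$$

**Step 3: the energy bound.** Let $\Re t\ge t_0/2$ and $Z=|t|/t_0$. Then $|t|/\Re t\le2Z$ and $\Re(1+pt)^{-1}\ge cZ^{-2}$. We show that
$$
|\langle b,v\rangle|^2\le\Upsilon\,\mathcal E(v),\qquad\Upsilon=CZ^6\Gamma/\sigma^2.\tag{11}
$$
Split $b$ into three parts.

*Coarse levels.* Since $A_y$ is normal, (9) gives $|\langle A_y\Pi_{j_0}\psi,v\rangle|^2\le C\lambda^{-1}\|A_yv\|^2$. This part contributes $CZ^2t_0/\lambda$ to $\Upsilon$.

*Fine levels.* The operator $A_y$ commutes with each $\Pi_j$, and $\langle\mathsf Bv,v\rangle\ge\sum_j2^j\|(\Pi_j-\Pi_{j-1})v\|^2$. By (9) and Cauchy–Schwarz,
$$
|\langle A_y(1-\Pi_{j_0})\psi,v\rangle|^2\le CZ^2\sum_{j>j_0}2^{-j}\lambda_j^{-3}\,\langle\mathsf Bv,v\rangle\le\frac{CZ^2}{K\lambda^3}\langle\mathsf Bv,v\rangle.
$$
This part contributes $CZ^6t_0^2/(K\lambda^3)$.

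*Refreshes and gates.* By (O1), redrawing the current copies of levels $j,\dots,J$ moves $D_s$ by at most $C\lambda_j$ in mean. So $(1-\Pi_{j-1})u^0$ has $L^1$ norm at most $C\lambda_j$. It is bounded by one, so the same bound holds for its squared $L^2$ norm.

Likewise $|Tu^0-u^0|\le\chi$, and (O2) bounds the $L^1$ norm of $Tu^0-u^0$ by $C\lambda$. Cauchy–Schwarz now gives
$$
|\langle\mathcal Cu^0,v\rangle|^2\le C\Big(\sum_j2^j\lambda_j+2^J\lambda\Big)\langle\mathsf Bv,v\rangle\le C\langle\mathsf Bv,v\rangle.
$$
This part contributes $CZ^4(t_0/\lambda)^2$.

Since $t_0\le\Gamma\lambda/\sigma$, the three contributions prove (11). Integrating the energy identity gives
$$
\int_0^{\mathfrak m}\mathcal E(v_s)\,ds\le\Upsilon\mathfrak m.\tag{12}
$$

**Step 4: returning to the value.** In the process with $t=0$, let $\tilde V_\theta$ be the best total after time $s$ starting from state $\theta$. Put
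$$
F_s(z,\xi)=\mathbb E\big[\max\{\tilde V_0,z+\tilde V_1\}\mid\xi(s)=\xi\big].
$$
Then $\tilde u=1-\partial F$ is the conditional survival function of $\tilde D=\tilde V_0-\tilde V_1$, and $\tilde\psi=\partial^2F$ is its density.

In reversed time, $\tilde D$ follows a recursion of the form (8) with opposite rewards. For free switching it has the same clipping intervals. The perturbation is reversible. So all the bounds proved for $u^0$ and $\psi$ hold for $\tilde u$ and $\tilde\psi$.

For real $t>0$, apply Dynkin's formula to $V_0(s)+F_s(D_s,\xi(s))$. It gives $h_P(t)-h_P(0)=\int_0^{\mathfrak m}\mathbb E_tR_s(D_s,\xi(s))\,ds$, where
$$
R=t\sum_y\eta_y\tilde g_y^2(1-t\tilde g_y\partial)^{-1}\tilde\psi-\frac{pt}{1+pt}\,\mathcal C^*F.
$$
Here $\mathcal C^*F$ is the conditional mean change of the final value caused by an extra refresh or gate, summed with the rates at $t=0$. It satisfies $\partial\mathcal C^*F=-\mathcal C\tilde u$. By (O1) and (O2), $|\mathbb E_0\mathcal C^*F|\le C$.

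Integration by parts in $z$ gives
$$
h_P(t)-h_P(0)=\int_0^{\mathfrak m}\mathbb E_0R_s\,ds+\int_0^{\mathfrak m}\Big(\int v_s\,\partial R_s\Big)ds.
$$
The right side is analytic for $\Re t>0$, and it defines the extension.

Up to signs, $\partial R$ is $b$ with $(\psi,u^0,A_y)$ replaced by $(\tilde\psi,\tilde u,A_y^{\top})$. The proof of (11) thus gives $|\int v\,\partial R|^2\le\Upsilon\mathcal E(v)$. By (12), the second term is at most $\Upsilon\mathfrak m$ in modulus.

In the first term, $\mathbb E_0R$ differs from $t\sum_y\eta_y\tilde g_y^2\int\psi\tilde\psi$, which is linear in $t$, by at most
$$
C|t|^2Z\|\psi\|\,\|\partial\tilde\psi\|+Cp|t|\le CZ^3t_0^2\lambda_J^{-2}+CZt_0/\lambda\le C\Upsilon.
$$
The last inequality uses $\lambda_J=\lambda\Gamma^{1/4}$. ∎

### D.5 Extrapolation

Put $H(z)=h_P(t_0z)-h_Q(t_0z)$ and $z_i=t_i/t_0\in[\Lambda,2\Lambda]$. By Lemma 3, there are $b_0,b_1$ such that
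$$
|H(z)-b_0-b_1z|\le\Omega|z|^6\quad(\Re z\ge\tfrac12),\qquad\Omega=C\Gamma(P+Q)(U)/\sigma^2.
$$
The product $\mathcal B(z)=\prod_i(z-z_i)/(z+z_i-1)$ has modulus one on $\Re z=1/2$. For $x\in\{1,2\}$ it satisfies $|\mathcal B(x)|\le e^{-N_0/(2\Lambda)}=e^{-C_1\ell/2}$. Equal spacing of the nodes gives $1/|\mathcal B'(z_i)|\le\Lambda(8e)^{N_0}$.

Apply the residue theorem to $H(z)/\{z^7\mathcal B(z)(z-x)\}$ in the half-plane $\Re z>1/2$. For $x\in\{1,2\}$ this yields
$$
|H(x)|\le Ce^{-C_1\ell/2}(|b_0|+|b_1|+\Omega)+Ce^{5N_0}\max_i|H(z_i)|.
$$
We also have $|b_0|+|b_1|\le C(|H(1)|+|H(2)|+\Omega)$. For large $C_1$, the terms $|H(1)|$ and $|H(2)|$ can be absorbed on the left, and $e^{-C_1\ell/2}\le\sigma^2$. Therefore
$$
|h_P(t_0)-h_Q(t_0)|\le C\Gamma(P+Q)(U)+CW\max_i|h_i(P)-h_i(Q)|.
$$
Combining this with Lemma 2 proves Proposition 1. ∎

## Appendix E. Proof of Theorem 1: upper bound

### E.1 The audit

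Keep the parameters of Appendix D.1. Draw a pilot sample of size $n$, with empirical law $\hat P$. The pilot determines some *pilot conditions* and a finite list $\mathcal L$ of switching problems, both specified below.

Compute the statistics of Proposition 1 on a second sample of size $\mathrm{Poi}(n)$. If that size exceeds $2n$, stop without rejecting. Call a law $P$ *consistent* if it meets the pilot conditions and, for every listed problem and every $i$,
$$
|\hat h_i-h_i(P)|\le x_n:=C\sqrt{\log(2N_0|\mathcal L|)/n}.
$$
**The audit rejects if some law in $\mathcal P_\gamma$ is consistent.**

The true law will be consistent with probability at least $\max\{\beta,1-\delta\}$. This gives the power. For the level, let $\mathcal S=\mathcal A_K$ if $\kappa\le1/2$, and let $\mathcal S$ be the family of complements otherwise. In both cases $\mathcal A_{K-1}\subset\mathcal S\subset\mathcal A_{K+1}$.

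**Proposition 2.** *If $P$ and $Q$ are consistent, then for each $E\in\mathcal S$ there is $E'\in\mathcal S$ with*
$$
|P[E']-Q[E]|\le C\{\Gamma+\epsilon Q(E)\}.
$$
*Also $|P[\mathbb R]-Q[\mathbb R]|\le C\Gamma$. The constant does not depend on $c_1$.*

Suppose the true law $Q\in\mathcal H$ is consistent, with witness $A$, and let $P$ be any consistent law. Apply Proposition 2 to $A$ if $\kappa\le1/2$, and to $A^c$ otherwise. For small $c_1$ we obtain $A'\in\mathcal A_K$ with $|P[A']-Q[A]|\le\gamma Q(A)/10$. Then $c_P(A')\ge\kappa-\gamma$ and $r_P(A')<\alpha+\gamma$, so $P\notin\mathcal P_\gamma$. The audit therefore has level $\delta$, and (7) gives the stated sample size.

It remains to specify the pilot conditions and the list, and to prove Proposition 2. In both cases below, its second claim follows directly from the pilot conditions.

### E.2 Coarse accuracy: $\Gamma\ge K^{-1/20}$

The pilot condition is $|P[I]-\hat P[I]|\le\Gamma^2$ for all intervals $I$. It holds with high probability by (T1) and (7).

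Let $Z$ be the set of pilot quantiles at levels $i/M$, where $M=\lceil1/\Gamma\rceil\le\Gamma K$. Put $U=\mathbb R\setminus Z$. Each component of $U$ has mass at most $3\Gamma$ under a consistent law.

List the free-switching problems on $U$ with $g\in\Gamma\mathbb Z^2$, $|g|\le1$ and $d\in\lambda\mathbb Z\cap[0,1/K]$. Then $Wx_n\le\Gamma$.

Write $\#E'$ for the number of intervals of $E'$. Apply Proposition 1, rounding $g$ and rounding $d=y/(2K)$ upward. For every unit vector $(g,y)\in\mathbb R^2\times[0,\infty)$ we obtain
$$
\sup_{E'\subset U}\big\{\langle g,P[E']\rangle-y\,\#E'/K\big\}\ge\langle g,Q[E\cap U]\rangle-y-e_0,\qquad e_0=C\{\Gamma+\epsilon Q(E)\}.
$$
By separation, some convex combination of the points $(P[E'],\#E'/K)$ has first part within $2e_0$ of $Q[E\cap U]$ and last coordinate at most $1+2e_0$.

These points form a Minkowski sum over the components of $U$. Apply (T7), and use the empty set in the three exceptional components. This gives a single set with error at most $2e_0+9\Gamma$ and at most $K(1+2e_0)$ intervals.

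Add $E\cap Z$, which costs at most $4\Gamma$ in error and $M$ intervals. Finally, delete the intervals of least $P$-mass until at most $K-1$ remain. This removes mass at most $2e_0+2\Gamma$, and Proposition 2 follows. ∎

### E.3 Fine accuracy: $\Gamma<K^{-1/20}$

We will modify $E$ while keeping its pilot counts and its number of switches exactly fixed. Put
$$
M=\lceil KW^2\rceil,\qquad q=\lceil W^{36}\rceil,\qquad B=\lceil2M/q\rceil\asymp KW^{-34},\qquad\rho=W^{-10}.
$$
Note that $\Gamma\le W^{-25}$ and $K=W^{500}r$.

**Pilot conditions.** Write $\nu^P[E]=P[E]-\hat P[E]$. We require:

- **(P1)** $|\nu^P[E]|\le C\Gamma$ on $\mathcal A_{\lfloor K/W\rfloor}$, and $|\nu^P[E]|\le CW^{3/2}\Gamma$ on $\mathcal A_{2M+1}$.
- **(P2)** $|\nu^P[E]|\le\Gamma$ for all $E\in\mathcal A_{4K}$ with $P(E)\le5W^{-2}$.
- **(P3)** $|P(I)-\hat P(I)|\le P(I)/2+1/(4M)$ for all intervals $I$.

The first two hold with high probability by (T1) and (7). The third follows from (T2), since $n/M\ge1/\Gamma$ and $\log n\le22\log(1/\Gamma)$.

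**Cells and blocks.** The *cells* are the distinct pilot quantiles at levels $i/M$ and the open intervals they delimit. By (P3), an open cell has mass at most $5/(2M)$. Any four consecutive cells have mass at least $1/(2M)\ge\lambda$.

Choose one point, a *node*, in each cell. An *edge* is the segment between consecutive nodes. Group the edges into at most $B$ consecutive *blocks* of $q$ edges, leaving fewer than $q$ edges unused.

The *path* of $E$ in a block records which of its $q+1$ nodes lie in $E$. A *transition* is the pair of states at the ends of an edge. A *field* $\phi_b$ assigns a number to each transition at each edge of block $b$, and $\phi_b(o)$ is the sum along the path $o$.

The *weight* of $E$ on an edge $[z,z']$ is a vector in $\mathbb Z^3$. It records the pilot counts of the two labels in $E\cap(z,z']$ and the number of switches of $\mathbf 1_E$ on $[z,z']$. Let $w(E)$ be the total weight. For $E\in\mathcal S$, any sum of edge weights lies in a fixed set of size $e^{Cr}$.

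### E.4 A short list of fields

**Lemma 4.** *Fix a set $R$ of $\lceil\rho B\rceil$ blocks and states at their end nodes, and consider only paths with these end states. There is a list $\mathcal N$ of at most $e^{2B}$ fields $(\phi_b)_{b\in R}$, determined by these choices and the pilot, with the following property.*

*Let $E\in\mathcal S$ have paths $\theta_b$. Let $G_b(o)=c_b+\langle v_b,o\rangle$, with $|c_b|\le3$ and $\|v_b\|_1\le1$. Then at least one of the following holds.*

*(i) For some nonempty $T\subset R$, the set $E$ can be changed in the interiors of the blocks of $T$ to a set $E'$ with $w(E')=w(E)$, whose paths satisfy $\sum_{b\in T}G_b(\theta'_b)\ge0$.*

*(ii) Some $\phi\in\mathcal N$ satisfies $\sum_{b\in R}\max_o\{G_b(o)+\phi_b(o)-\phi_b(\theta_b)\}\le4\rho|R|$.*

*Proof.* Round the coefficients of each $G_b$ down to multiples of $\rho/(q+2)$. It suffices to prove the lemma for rounded gains, with $3\rho|R|$ in (ii). Now $|G_b|\le5$, and a block has at most $\exp(W^{37})$ possible *types* $(\theta_b,G_b)$. Let $\mathcal V_0$ be the family of type sequences that arise from some $E$ for which (i) fails.

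Put $m=\lceil(40q/\rho)^2\rceil$. A *trade* at a block is an $m$-tuple of types $(\theta^i,G^i)$ for which there are target paths $o^1,\dots,o^m$ with two properties:

- the targets use each transition at each edge exactly as often as the paths $\theta^i$ do;
- $\sum_iG^i(o^i)\ge\rho m$.

**Step 1: without trades there is a common field.** Suppose a set of types contains no trade. We claim that some field satisfies $G(o)+\phi(o)-\phi(\theta)\le2\rho$ for all its types and all $o$.

Otherwise Farkas' lemma gives a random triple $(\theta,G,o)$ with $\mathbb EG(o)>2\rho$, in which $\theta$ and $o$ have the same law at each edge. Draw $m$ copies. Discard targets until no transition is used more often by the targets than by the $\theta^i$. In mean, at most $4q\sqrt m$ targets are discarded.

The unused transitions form an integer flow. It splits into paths, one for each discarded target. After this replacement, the mean total gain exceeds $2\rho m-40q\sqrt m\ge\rho m$. So a trade exists, a contradiction.

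**Step 2: few trades can be shattered.** A *pattern* is a set $T$ of blocks with a trade at each. A family *shatters* the pattern if every choice $I\in\{1,\dots,m\}^T$ of one type per trade occurs in some member. We claim that $\mathcal V_0$ shatters no pattern of size $k=\lceil C_3q^3r/\rho^2\rceil$, for large $C_3$.

Suppose it does, and choose a set $E^I$ witnessing each choice $I$. Color $I$ by $q$ vectors, the $j$th of which is the total weight of $E^I$ on the $j$th edges of the blocks of $T$. There are at most $e^H$ colors, where $H=Cqr$. Let $\mu$ be uniform on the largest color class, and let $\pi$ be uniform on all choices. Then $\mathrm{KL}(\mu\Vert\pi)\le H$.

In each block, choose a permutation $\varsigma_j$ such that $\theta^{\varsigma_j(i)}$ and $o^i$ make the same transition on edge $j$. Let $\varsigma_0$ be the identity. The blockwise map $\varsigma=\varsigma_j\varsigma_{j-1}^{-1}$ preserves the states at node $j-1$.

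Given those states, $\pi$ is a product law invariant under $\varsigma$. The conditional divergence of $\mu$ from $\pi$ averages at most $H$. Two applications of (T6) therefore give a pair $(I,I')$ such that:

- both have law $\mu$;
- they have exactly the same states at node $j-1$;
- $I'$ differs from $\varsigma(I)$ in at most $\Delta=\sqrt{2kH}$ blocks in mean.

Chain these couplings to obtain $I^0,\dots,I^q$. Let $E'$ equal $E^{I^j}$ on the $j$th edges of the blocks of $T$, and $E^{I^0}$ elsewhere. The pieces agree at the nodes. All $I^j$ have the same color, so $w(E')=w(E^{I^0})$.

In mean, $E'$ follows the target path indexed by $I^0$ in all but $q\Delta$ blocks. The total target gain has mean at least $\rho k$ under $\pi$, and hence at least $\rho k-10\Delta$ under $\mu$, by (T6). So the mean gain of $E'$ is at least $\rho k-10(q+1)\Delta>0$. For some outcome, (i) then holds for $E^{I^0}$, a contradiction.

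**Step 3: encoding.** Number the blocks of $R$. Let $\Psi_b(\mathcal V)$ count the patterns on blocks $b,b+1,\dots$ that $\mathcal V$ shatters, including the empty pattern. By Step 2,
$$
\log\Psi_1(\mathcal V_0)\le k\{\log(eB/k)+mW^{37}\}.
$$
Read a sequence $(\tau_b)\in\mathcal V_0$ from left to right, starting with $\mathcal V=\mathcal V_0$. At block $b$, let $\mathcal V_\tau$ be the members of $\mathcal V$ with type $\tau$ there, and put
$$
\mathcal T_b=\big\{\tau:\ \Psi_{b+1}(\mathcal V_\tau)>(1-\tfrac1{2m})\Psi_b(\mathcal V)\big\}.
$$
This set contains no trade. If it did, the $m$ corresponding subfamilies would jointly shatter more than $\Psi_b(\mathcal V)/2$ patterns. Each of those patterns is shattered by $\mathcal V$ both with and without the trade at $b$, which gives more than $\Psi_b(\mathcal V)$ patterns.

If $\tau_b\in\mathcal T_b$, take $\phi_b$ from Step 1 applied to $\mathcal T_b$. Otherwise record $(b,\tau_b)$, set $\phi_b=0$, and replace $\mathcal V$ by $\mathcal V_{\tau_b}$.

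The potential never increases and stays at least one. Each record multiplies it by at most $1-1/(2m)$. So the number of records is at most
$$
2m\log\Psi_1(\mathcal V_0)\le CW^{349}r\le W^{-100}B.
$$
The records determine $\phi$, so at most $2^B\exp(W^{-63}B)\le e^{2B}$ fields arise. The sum in (ii) is at most $2\rho|R|+5W^{-100}B\le3\rho|R|$. ∎

### E.5 Proof of Proposition 2 at fine accuracy

**Step 1: the list.** Put $u=W^5\Gamma/B$. The *inner cells* of a block are the cells of its $q-1$ interior nodes. Let $\nu^P_b(o)$ be the sum of $\nu^P$ over the inner cells selected by $o$.

Consider every $R$, every choice of end states, every $\phi\in\mathcal N$, and every $g$ in a $\rho$-net of the unit circle. For each, list the problem on the inner cells of $R$ with objective
$$
\sum_{b\in R}\{\langle g,\nu^P_b(o_b)\rangle+u\,\phi_b(o_b)\}.
$$
This is a fixed-gate problem, because the pilot terms and the end states can be absorbed into the tables. Consistent laws are spaced for it. Since $\log(2N_0|\mathcal L|)\le CB$, (7) gives
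$$
C(Wx_n+\lambda K^{1/4})\le W^{-15}\Gamma\le\rho|R|u.
$$

Fix consistent $P,Q$, and a set $E\in\mathcal S$ with paths $\theta_b$. Proposition 1 gives, for each listed problem with the end states of $E$,
$$
\sum_{b\in R}\max_o\Big\{\langle g,\nu^P_b(o)-\nu^Q_b(\theta_b)\rangle+e_b+u\phi_b(o)-u\phi_b(\theta_b)\Big\}\ge-\rho|R|u.\tag{13}
$$
Here
$$
e_b=C\big\{\Gamma(P+Q)(U_b)+\epsilon Q(\bar E\cap U_b)+\lambda(\mathrm{sw}(\theta_b)+2)\big\},
$$
where $U_b$ is the union of the inner cells of $b$, and $\bar E$ is the union of the cells whose nodes lie in $E$. The sets $E$ and $\bar E$ differ within at most $2K$ open cells, of total mass at most $5W^{-2}\le\sigma$. Hence
$$
\sum_be_b\le C\{\Gamma+\epsilon Q(E)\}.\tag{14}
$$

**Step 2: blocks left unchanged.** The *size* of a block is the sum of $|\nu^P|+|\nu^Q|$ over its inner cells. By (P1), the sizes sum to at most $CW^{3/2}\Gamma$. Freeze the $\lfloor K/(2Wq)\rfloor$ largest blocks, or all blocks if there are fewer. Every other block has size at most $CW^{5/2}\Gamma q/K\le u$.

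The inner cells of frozen blocks, together with the cells that are inner to no block, number at most $K/W$. By (P1), any union of these cells has $|\nu^P|+|\nu^Q|\le C\Gamma$.

Also leave unchanged every unfrozen block with $e_b>u$. Its size is at most $e_b$. Call the remaining blocks *active*.

**Step 3: exchanges.** Start with the set $E$ and the vector $d=0\in\mathbb R^2$. While at least $\lceil\rho B\rceil$ blocks are active, let $R$ consist of that many. Choose $g$ in the net within $\rho$ of $d/|d|$, arbitrarily if $d=0$. Apply Lemma 4 to the current set, with
$$
G_b(o)=u^{-1}\{\langle g,\nu^P_b(o)-\nu^Q_b(\theta_b)\rangle+e_b\}+6\rho.
$$
The current set agrees with $E$ on $R$, so (13) excludes (ii). Make the change given by (i), and deactivate the blocks of $T$. Add to $d$ the vector
$$
\Delta=u^{-1}\sum_{b\in T}\{\nu^Q_b(\theta_b)-\nu^P_b(\theta'_b)\}.
$$
We have $|\Delta|\le|T|\le2\rho B$ and $\langle g,\Delta\rangle\le\sum_{b\in T}(e_b/u+6\rho)$. Whenever $|d|\ge\sqrt\rho B$, it follows that
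$$
|d+\Delta|\le|d|+\Big\langle\frac d{|d|},\Delta\Big\rangle+\frac{|\Delta|^2}{2|d|}\le|d|+\sum_{b\in T}\Big(\frac{e_b}u+8\sqrt\rho\Big).
$$
Since $\sqrt\rho Bu=\Gamma$, the procedure ends with $u|d|\le\sum_be_b+C\Gamma$. The blocks still active then have total size at most $\rho Bu\le\Gamma$.

**Step 4: conclusion.** The final set $E'$ has the same weight as $E$ and agrees with $E$ outside the blocks. So $E'\in\mathcal S$ and $\hat P[E']=\hat P[E]$. Consequently
$$
P[E']-Q[E]=\nu^P[E']-\nu^Q[E].
$$
By (P2), replacing $E'$ and $E$ on the right by the cell unions $\bar E'$ and $\bar E$ costs at most $4\Gamma$. Steps 2 and 3 bound what remains by $2\sum_be_b+C\Gamma$. By (14), this proves Proposition 2 and completes the proof of Theorem 1. ∎
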